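\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Exact Matching Threshold in the Correlated Gaussian-Attributed Erd\H{o}s-R\'enyi Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Chung showed that two correlated Erd\H{o}s-R\'enyi graphs with correlated Gaussian node features can be matched exactly when $np_{11}+\frac d4\log\frac1{1-\rho^2}$ exceeds $(1+\epsilon)\log n$, and cannot when it is below $(1-\epsilon)\log n$, under mild side conditions. Their proof combines $k$-core matching with the threshold theorems for Gaussian databases. We give a short, self-contained proof of both directions that uses neither. Achievability is one union bound, with no case distinction on the graph density or on the number of mismatched nodes. Impossibility is one second moment computation. The same argument lowers the achievability threshold to $\log n+\omega(1)$, which answers a question of Yang and Chung, and removes their restriction on the feature dimension in the converse.
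\end{abstract}

\section{Introduction}
Graph matching asks for the hidden correspondence between the nodes of two correlated networks. The standard random model for this task is the correlated Erd\H{o}s-R\'enyi (ER) model of Pedarsani and Grossglauser \cite{PG11}, in which all the information lies on the edges. In database alignment \cite{CMK18,DCK19}, it lies instead in feature vectors attached to the nodes.

A social network usually offers both kinds of data. Yang and Chung \cite{YC24} introduced a model that contains both, and proved that their contributions add up in the threshold for exact matching. In this paper, we derive their result from first principles. The two contributions add because a single expectation factors into an edge part and a feature part, and one Cauchy--Schwarz lemma bounds both parts.

\subsection{Correlated Gaussian-attributed Erd\H{o}s-R\'enyi model}
Let $\mathbf p=(p_{11},p_{10},p_{01},p_{00})$ be a probability vector, let $d\ge1$ be an integer, and let $\rho\in[0,1]$. All of these may depend on $n$. The graphs $G_1,G_2$ have vertex set $[n]=\{1,\dots,n\}$, adjacency matrices $A,B$, and node features $X=(x_i)_{i\in[n]}$, $Y=(y_i)_{i\in[n]}$ in $\mathbb R^d$. A permutation $\pi_*$ of $[n]$ is drawn uniformly. Given $\pi_*$, the following are generated independently:
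\begin{itemize}
\item for each unordered pair $\{i,j\}$ of distinct nodes, $(A_{i,j},B_{\pi_*(i),\pi_*(j)})$ equals $(a,b)$ with probability $p_{ab}$;
\item for each node $i$, independent $x_i,z_i\sim\mathcal N(0,I_d)$ are drawn, and $y_{\pi_*(i)}=\rho x_i+\sqrt{1-\rho^2}\,z_i$.
\end{itemize}
As in \cite{YC24}, we write $(G_1,G_2)\sim\mathcal{CGD}(n,\mathbf p,d,\rho)$. An estimator sees $(A,B,X,Y)$ and has to output $\pi_*$.

\subsection{Related work and our contribution}
For graphs without features, Cullina and Kiyavash \cite{CK16,CK17} located the threshold at $np_{11}=\log n$ under sparsity and correlation conditions. They observed that the plain union bound loses a factor of two, because of rare outcomes with few common edges. They recovered this factor by conditioning on the number of common edges and comparing hypergeometric and binomial generating functions. Zhang et al.\ \cite{ZWWW21} used generating functions for graphs with binary attributes. Wu et al.\ \cite{WXY22} instead gave separate arguments for permutations near to and far from $\pi_*$.

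For features without graphs, Dai et al.\ \cite{DCK19} found the threshold $\frac d4\log\frac1{1-\rho^2}=\log n$. They used circulant determinants for achievability, and Cram\'er's theorem with a second moment over transpositions for the converse.

For the combined model, Yang and Chung \cite{YC24} first apply the $k$-core estimator and then match the remaining nodes by their features. The analysis needs a correctness criterion for $k$-core matchings \cite{CKMP19}, a tail bound based on a three-coloring \cite{GRS22}, a bound on the number of nodes outside the core \cite{Luczak,GRS22}, and the achievability theorem of \cite{DCK19}. Their converse counts isolated nodes and then invokes the converse of \cite{DCK19}. Their extension to block models \cite{YC25} keeps the two-step scheme. Recent work \cite{HTY26,YG26} analyzes one-step estimators in a different model, with Gaussian edge weights and $d=\omega(\log n)$.

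Our main simplification is Lemma \ref{lem:edge}. For a permutation that moves $k$ nodes, we give each true common edge an extra weight $e^{2k/n}$ inside the expectation. This has the effect of the conditioning in \cite{CK17}, from which the idea comes, but it keeps the node pairs independent. One short computation then covers every $k$ and every value of $np_{11}$, and it replaces the entire $k$-core analysis.

The other ingredients are known in substance, and we prove them in the form we need. Lemma \ref{lem:cycle} is a special case of Finner's inequality \cite{Finner}. It expresses the principle that cycles of length two are the worst, which appears in \cite{CK17,CMK18,DCK19,WXY22}. Lemma \ref{lem:feature} and the bound \eqref{eq:triple} are due to Dai et al.\ \cite{DCK19}. Our Gaussian computations condition on one database, as in \cite{KN22,YG26}, and \eqref{eq:pair} is a variant of a bound in \cite{KN22}. Our converse merges the isolated nodes of \cite{CK16,YC24} and the transpositions of \cite{DCK19} into a single count. No result from these papers is used without proof.

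\subsection{Notation}
Let $\mathcal E$ be the set of the $N=\binom n2$ unordered node pairs. A permutation acts on $\mathcal E$ by $\pi(\{i,j\})=\{\pi(i),\pi(j)\}$. We set $p_{1*}=p_{11}+p_{10}$, $p_{*1}=p_{11}+p_{01}$,
\begin{equation}
\gamma:=\frac d4\log\frac1{1-\rho^2},\qquad
\mu(\pi):=\sum_{e\in\mathcal E}A_eB_{\pi(e)}.
\end{equation}
In the proofs we abbreviate $p_{11}$ to $p$. For $\rho<1$, the density of $(X,Y)$ given $\pi_*=\pi$ is
\begin{equation}\label{eq:density}
f_\pi=c(X,Y)\exp\Big(\frac{\rho}{1-\rho^2}\sum_i\langle x_i,y_{\pi(i)}\rangle\Big),
\end{equation}
where $c(X,Y)>0$ does not depend on $\pi$. We put $R_\pi:=\sqrt{f_\pi/f_{\id}}$, where $\id$ is the identity. The transposition of $i$ and $j$ is $(i\,j)$, and $\mathds 1(\cdot)$ denotes an indicator. All asymptotics refer to $n\to\infty$.

\section{Main Result}
\begin{theorem}[Achievability]\label{thm:ach}
Let $(G_1,G_2)\sim\mathcal{CGD}(n,\mathbf p,d,\rho)$. Suppose that, for some positive sequence $\delta=o(1)$,
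\begin{gather}
p_{1*}p_{*1}\le\delta^3p_{11}\quad\text{and}\label{eq:sparse}\\
(1-9\delta)np_{11}+\frac d4\log\frac1{1-\rho^2}\ge\log n+\omega(1).\label{eq:ach}
\end{gather}
Then some estimator $\hat\pi$ satisfies $\P(\hat\pi=\pi_*)=1-o(1)$.
\end{theorem}

\begin{remark}
Theorem II.1 of \cite{YC24} assumes that $np_{11}+\gamma\ge(1+\epsilon)\log n$ and $p_{1*}p_{*1}/p_{11}=O(e^{-(\log\log n)^3})$. It follows by taking $\delta=1/\log n$. For this $\delta$, condition \eqref{eq:ach} already holds when
\[
np_{11}+\gamma\ge\log n+\omega(1),
\]
since its left side is at least $(1-9\delta)(np_{11}+\gamma)$. This settles the first open problem of \cite{YC24}. If the factor $1+\epsilon$ is kept, then $p_{1*}p_{*1}/p_{11}=o(1)$ is enough.
\end{remark}

\begin{theorem}[Impossibility]\label{thm:imp}
Let $(G_1,G_2)\sim\mathcal{CGD}(n,\mathbf p,d,\rho)$. Suppose that $p_{11}p_{00}\ge p_{10}p_{01}$ and
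\begin{equation}\label{eq:imp}
np_{11}+\frac d4\log\frac1{1-\rho^2}\le\log\frac{n}{1+d\rho^2}-\omega(1).
\end{equation}
Then every estimator $\hat\pi$ satisfies $\P(\hat\pi=\pi_*)=o(1)$.
\end{theorem}

\begin{remark}
If $np_{11}+\gamma\le(1-\epsilon)\log n$, then $d\rho^2\le4\gamma\le4\log n$, so \eqref{eq:imp} holds. This gives Theorem II.2 of \cite{YC24} without its assumption $1\ll d=O(\log n)$. Since $1+d\rho^2\le2d$, we also obtain Corollary IV.1 of \cite{YC24}, whose threshold is $\log n-\log d-\omega(1)$, without its assumption $\rho^{-2}-1\le d/40$.
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}
\subsection{Algorithm and outline of proof}
If $\rho=1$, then $y_{\pi_*(i)}=x_i$, and the features reveal $\pi_*$ almost surely. For $\rho<1$, we take
\begin{equation}\label{eq:estimator}
\hat\pi\in\argmax_\pi\ \delta^{-\mu(\pi)}\sqrt{f_\pi}.
\end{equation}
The probability that $\pi_*$ is the unique maximizer is the same for every value of $\pi_*$, so we assume $\pi_*=\id$. The score of $\pi$ divided by that of $\id$ is then $\delta^{\mu(\id)-\mu(\pi)}R_\pi$, a product of two independent factors. We bound the mean of each factor and sum over $\pi$.

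\subsection{Edge overlap}
The only typicality condition we need is
\begin{equation}
\mathcal T:=\big\{\mu(\id)\ge n^2p_{11}/2-n\big\}.
\end{equation}

\begin{lemma}\label{lem:edge}
Let $\pi_*=\id$, and let \eqref{eq:sparse} hold with $0<\delta\le1/8$. If $\pi$ moves exactly $k$ nodes, then
\begin{equation}
\E\big[\delta^{\mu(\id)-\mu(\pi)}\mathds 1(\mathcal T)\big]\le e^{3k-(1-9\delta)knp_{11}}.
\end{equation}
\end{lemma}
The proof is in Section \ref{sec:edge}.

\subsection{Database matching}
\begin{lemma}\label{lem:feature}
Let $\pi_*=\id$ and $\rho<1$. If $\pi$ moves exactly $k$ nodes, then $\E[R_\pi]\le e^{-k\gamma}$.
\end{lemma}
The proof is in Appendix \ref{app:gauss}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Since $p^2\le p_{1*}p_{*1}$, condition \eqref{eq:sparse} gives $p\le\delta^3=o(1)$. The variable $\mu(\id)\sim\operatorname{Bin}(N,p)$ has mean at least $n^2p/2-n/2$ and variance at most $n^2p/2$. Hence $\P(\mathcal T^c)\le2p$ by Chebyshev's inequality.

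If $\id$ is not the unique maximizer in \eqref{eq:estimator}, then $\delta^{\mu(\id)-\mu(\pi)}R_\pi\ge1$ for some $\pi\ne\id$. At most $n^k$ permutations move exactly $k$ nodes. By Markov's inequality and the two lemmas, for large $n$ the error probability is at most
\begin{equation}
\begin{aligned}
&\P(\mathcal T^c)+\sum_{\pi\ne\id}\E\big[\delta^{\mu(\id)-\mu(\pi)}\mathds 1(\mathcal T)\big]\,\E[R_\pi]\\
&\qquad\le2p+\sum_{k\ge2}\big(ne^{3-(1-9\delta)np-\gamma}\big)^k.
\end{aligned}
\end{equation}
The ratio of this geometric series is $o(1)$ by \eqref{eq:ach}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:imp}}
Condition \eqref{eq:imp} forces $\rho<1$ and $np\le\log n$. We show that many transpositions of the true matching are at least as likely as the true matching itself. The next lemma, proved in Appendix \ref{app:gauss}, supplies the two feature estimates.

\begin{lemma}\label{lem:swap}
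Let $\pi_*=\id$ and $\rho<1$. Then
\begin{gather}
\alpha:=\P(R_{(1\,2)}\ge1)\ge\frac{e^{-2\gamma}}{4\sqrt{1+d\rho^2}},\label{eq:pair}\\
\P(R_{(1\,2)}\ge1,\ R_{(1\,3)}\ge1)\le e^{-3\gamma}.\label{eq:triple}
\end{gather}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:imp}]
Given the data, let $K(\pi)$ be the number of permutations whose likelihood is at least that of $\pi$. The prior is uniform, so the posterior probability of $\pi$ is at most $1/K(\pi)$. Thus, for any estimator and any $t>0$,
\begin{equation}\label{eq:bayes}
\P(\hat\pi=\pi_*)\le\P(K(\pi_*)<t)+1/t.
\end{equation}
The conditional law of $K(\pi_*)$ is the same for every value of $\pi_*$, so we assume $\pi_*=\id$ from now on.

Call a node $i$ \emph{isolated} if $A_eB_e=0$ for every pair $e$ containing $i$. Let $Z$ count the pairs $\{i,j\}$ of isolated nodes with $R_{(i\,j)}\ge1$. We claim that $K(\id)\ge Z$. If $G_1$ and $G_2$ have $a$ and $b$ edges, the likelihood of $\pi$ is
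\begin{equation}
p_{11}^{\mu(\pi)}p_{10}^{a-\mu(\pi)}p_{01}^{b-\mu(\pi)}p_{00}^{N-a-b+\mu(\pi)}f_\pi,
\end{equation}
with $0^0=1$. Raising $\mu(\pi)$ by one replaces a factor $p_{10}p_{01}$ with $p_{11}p_{00}$, which cannot decrease this expression. Swapping two isolated nodes leaves every common edge in place. So each pair counted by $Z$ has $\mu((i\,j))\ge\mu(\id)$ and $f_{(i\,j)}\ge f_{\id}$, which proves the claim.

Let $\Lambda:=ne^{-np-\gamma}$, so that \eqref{eq:imp} reads $\Lambda/(1+d\rho^2)\to\infty$. Any $r\le4$ given nodes are all isolated with probability
\begin{equation}
(1-p)^{r(n-1)-\binom r2}=(1+o(1))e^{-rnp},
\end{equation}
because $np^2=o(1)$. This event is independent of the features. By \eqref{eq:pair},
\begin{equation}\label{eq:first}
\begin{aligned}
\E[Z]&=(1+o(1))\,Ne^{-2np}\alpha\\
&\ge\frac{(1+o(1))\Lambda^2}{8\sqrt{1+d\rho^2}}=\omega(\Lambda^{3/2}).
\end{aligned}
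\end{equation}
Now expand $Z^2$ as a sum over two node pairs. Equal pairs contribute $\E[Z]$. There are at most $n^3$ terms in which the pairs share exactly one node, and \eqref{eq:triple} applies to them. For disjoint pairs, the two feature events are independent. Therefore
\begin{equation}
\begin{aligned}
\E[Z^2]&\le\E[Z]+(1+o(1))\big(\Lambda^3+N^2e^{-4np}\alpha^2\big)\\
&=(1+o(1))\,\E[Z]^2,
\end{aligned}
\end{equation}
where the equality uses \eqref{eq:first}. Chebyshev's inequality gives $\P(Z<\E[Z]/2)=o(1)$. We conclude by taking $t=\E[Z]/2\to\infty$ in \eqref{eq:bayes}.
\end{IEEEproof}

\section{Analysis of edge overlap}\label{sec:edge}
The following form of the Cauchy--Schwarz inequality handles the dependence along the cycles of a permutation, for edges and for features alike. It is proved in Appendix \ref{app:cycle}.

\begin{lemma}\label{lem:cycle}
Let $\sigma$ be a permutation of a finite set $S$ with no fixed points. Let $\xi,\xi'$ and $(\xi_i)_{i\in S}$ be i.i.d., and let $h\ge0$ be bounded and measurable. Then
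\begin{equation}\label{eq:cycle}
\E\Big[\prod_{i\in S}h(\xi_i,\xi_{\sigma(i)})\Big]\le\E\big[h(\xi,\xi')^2\big]^{|S|/2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:edge}]
Let $u:=e^{2k/n}$, so that $1\le u<8$. By the definition of $\mathcal T$, we have $\mathds 1(\mathcal T)\le u^{\mu(\id)}e^{2k-knp}$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\E[W]\le e^{k+9\delta knp},\quad\text{where }W:=(\delta u)^{\mu(\id)}\delta^{-\mu(\pi)}.
\end{equation}
Let $S\subset\mathcal E$ be the set of pairs moved by $\pi$, let $m=|S|$, and let $\xi_e=(A_e,B_e)$. Since $\pi$ permutes $S$,
\begin{equation}
W=\prod_{e\notin S}u^{A_eB_e}\prod_{e\in S}h(\xi_e,\xi_{\pi(e)}),
\end{equation}
where $h((a,b),(a',b')):=(\delta u)^{(ab+a'b')/2}\delta^{-ab'}$. The two products are independent.

As $\delta u\le8\delta\le1$, checking $ab'=0$ and $ab'=1$ shows that $h^2\le(8\delta)^{ab+a'b'}+\delta^{-2}ab'$. Using \eqref{eq:sparse} and its consequence $p\le\delta$, we get
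\begin{equation}
\begin{aligned}
\E[h(\xi,\xi')^2]&\le\big(1-(1-8\delta)p\big)^2+\delta^{-2}p_{1*}p_{*1}\\
&\le1-2(1-8\delta)p+p^2+\delta p\\
&\le1-2(1-9\delta)p.
\end{aligned}
\end{equation}
Also $\E[u^{A_eB_e}]=1+(u-1)p$. Lemma \ref{lem:cycle} and $1+x\le e^x$ now give
\begin{equation}\label{eq:logW}
\begin{aligned}
\log\E[W]&\le(N-m)(u-1)p-m(1-9\delta)p\\
&=\big(u(N-m)-N\big)p+9\delta mp.
\end{aligned}
\end{equation}
A pair fixed by $\pi$ either consists of two fixed nodes or is a $2$-cycle of $\pi$. Hence
\begin{equation}
\begin{aligned}
N-m&\le\binom{n-k}2+\frac k2\\
&\le\Big(1-\frac kn\Big)^2N+\frac k2\le\frac Nu+\frac k2.
\end{aligned}
\end{equation}
The last step is the reason for our choice of $u$. It bounds $(u(N-m)-N)p$ by $4kp\le k$. Every moved pair contains a moved node, so $m\le kn$. Substituting both bounds into \eqref{eq:logW} proves \eqref{eq:goal}.
\end{IEEEproof}

\section{Conclusion and open problems}
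We obtained the exact matching threshold of \cite{YC24} from one first moment bound and one second moment bound, under weaker hypotheses in both directions. Our argument does not address the following questions.
\begin{itemize}
\item \textbf{The critical window:} When $p_{1*}p_{*1}/p_{11}=O((\log n)^{-3})$ and $d\rho^2$ is bounded, our two conditions agree up to the $\omega(1)$ terms. For unbounded $d\rho^2$, a gap of at most $\log\log n+O(1)$ remains. Where in this gap is the transition?
\item \textbf{Dense graphs:} When $p_{1*}p_{*1}/p_{11}$ does not tend to zero, \cite{WXY22} suggests that $np_{11}$ should be replaced with $n(\sqrt{p_{11}p_{00}}-\sqrt{p_{10}p_{01}})^2$. Is there an equally short proof in that regime?
\item \textbf{Efficient algorithms:} Like the $k$-core estimator, \eqref{eq:estimator} is an exhaustive search. Can the threshold be reached in polynomial time, as asked in \cite{YC24}?
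\end{itemize}

\begin{thebibliography}{99}
\bibitem{PG11} P.~Pedarsani and M.~Grossglauser, ``On the privacy of anonymized networks,'' in \emph{Proc. ACM SIGKDD}, 2011.
\bibitem{CMK18} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{DCK19} O.~E. Dai, D.~Cullina, and N.~Kiyavash, ``Database alignment with Gaussian features,'' in \emph{Proc. AISTATS}, 2019, arXiv:1903.01422.
\bibitem{YC24} J.~Yang and H.~W. Chung, ``Exact graph matching in correlated Gaussian-attributed Erd\H{o}s-R\'enyi model,'' arXiv:2407.12604, 2024.
\bibitem{CK16} D.~Cullina and N.~Kiyavash, ``Improved achievability and converse bounds for Erd\H{o}s-R\'enyi graph matching,'' in \emph{Proc. ACM SIGMETRICS}, 2016, arXiv:1602.01042.
\bibitem{CK17} D.~Cullina and N.~Kiyavash, ``Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:1711.06783, 2017.
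\bibitem{ZWWW21} N.~Zhang, Z.~Wang, W.~Wang, and L.~Wang, ``Attributed graph alignment,'' arXiv:2102.00665, 2021.
\bibitem{WXY22} Y.~Wu, J.~Xu, and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022, arXiv:2102.00082.
\bibitem{CKMP19} D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor, ``Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment,'' arXiv:1809.03553, 2018.
\bibitem{GRS22} J.~Gaudio, M.~Z. R\'acz, and A.~Sridhar, ``Exact community recovery in correlated stochastic block models,'' in \emph{Proc. COLT}, 2022.
\bibitem{Luczak} T.~{\L}uczak, ``Size and connectivity of the $k$-core of a random graph,'' \emph{Discrete Math.}, vol.~91, 1991.
\bibitem{YC25} J.~Yang and H.~W. Chung, ``Exact matching in correlated networks with node attributes for improved community recovery,'' arXiv:2501.02851, 2025.
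\bibitem{HTY26} D.~Huang, C.~Tian, and P.~Yang, ``Attributed network alignment: Statistical limits and efficient algorithm,'' arXiv:2604.04365, 2026.
\bibitem{YG26} M.~H. Ahmad Yarandi and L.~Ganassali, ``Sharp statistical thresholds for attributed Gaussian graph matching,'' arXiv:2603.23305, 2026.
\bibitem{Finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.
\bibitem{KN22} D.~Kunisky and J.~Niles-Weed, ``Strong recovery of geometric planted matchings,'' in \emph{Proc. ACM-SIAM SODA}, 2022.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}
\begin{IEEEproof}[Proof of Lemma \ref{lem:cycle}]
Different cycles of $\sigma$ give independent factors, so we may assume that $\sigma$ is a single cycle of length $\ell\ge2$. Write $\|h\|^2=\E[h(\xi,\xi')^2]$, and define
\[
h_1=h,\qquad h_{j+1}(v,w)=\E[h_j(v,\xi)h(\xi,w)].
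\]
By Cauchy--Schwarz, $h_{j+1}(v,w)^2\le\E[h_j(v,\xi)^2]\,\E[h(\xi,w)^2]$, and so $\|h_{j+1}\|\le\|h_j\|\,\|h\|$. The left side of \eqref{eq:cycle} equals $\E[h_{\ell-1}(\xi,\xi')h(\xi',\xi)]$. By Cauchy--Schwarz again, this is at most $\|h_{\ell-1}\|\,\|h\|\le\|h\|^\ell$.
\end{IEEEproof}

\section{Proof of Lemmas on Gaussian databases}\label{app:gauss}
Let $\pi_*=\id$ and $s:=\rho^2/(1-\rho^2)$. By \eqref{eq:density},
\[
\log R_\pi=\frac{\rho}{2(1-\rho^2)}\sum_i\langle x_i-x_{\pi(i)},y_{\pi(i)}\rangle.
\]
Given $X$, the $y_j$ are independent with laws $\mathcal N(\rho x_j,(1-\rho^2)I_d)$. Moreover, $\sum_i\langle x_i-x_{\pi(i)},x_{\pi(i)}\rangle=-\frac12\sum_i\|x_i-x_{\pi(i)}\|^2$. Hence, conditionally on $X$,
\begin{equation}\label{eq:law}
\log R_\pi\sim\mathcal N(-V_\pi,V_\pi),\quad V_\pi:=\frac s4\sum_i\|x_i-x_{\pi(i)}\|^2.
\end{equation}
Let $g:=(x_1-x_2)/\sqrt2\sim\mathcal N(0,I_d)$. Rescaling the Gaussian integral by $\sqrt{1+s}=1/\sqrt{1-\rho^2}$ gives, for every measurable $F\ge0$,
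\begin{equation}\label{eq:scale}
\E\big[e^{-s\|g\|^2/2}F(\sqrt s\,\|g\|)\big]=e^{-2\gamma}\,\E\big[F(\rho\|g\|)\big].
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:feature}]
By \eqref{eq:law}, $\E[R_\pi\mid X]=e^{-V_\pi/2}$. This is the product of $h(x_i,x_{\pi(i)})$ over the $k$ moved nodes, where $h(x,x')=e^{-s\|x-x'\|^2/8}$. Taking $F=1$ in \eqref{eq:scale} gives $\E[h(x_1,x_2)^2]=e^{-2\gamma}$, and Lemma \ref{lem:cycle} yields $\E[R_\pi]\le e^{-k\gamma}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:swap}]
Let $\phi$ be the standard normal density. For $t\ge0$ we have $\int_t^\infty\phi\ge\phi(t)/(1+t)$, because
\[
-\Big(\frac{\phi(t)}{1+t}\Big)'=\phi(t)\frac{1+t+t^2}{(1+t)^2}\le\phi(t).
\]
We apply this to \eqref{eq:law} with $V_{(1\,2)}=s\|g\|^2$. (If this variance is zero, then $R_{(1\,2)}=1$ and the bound is trivial.) Using \eqref{eq:scale}, Jensen's inequality and $\E\|g\|\le\sqrt d$, we find
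\begin{equation}
\begin{aligned}
\alpha\ge\E\Big[\frac{\phi(\sqrt s\,\|g\|)}{1+\sqrt s\,\|g\|}\Big]
&=\phi(0)e^{-2\gamma}\,\E\Big[\frac1{1+\rho\|g\|}\Big]\\
&\ge\frac{\phi(0)e^{-2\gamma}}{1+\rho\sqrt d}.
\end{aligned}
\end{equation}
Since $1+\rho\sqrt d\le\sqrt{2(1+d\rho^2)}$ and $\phi(0)/\sqrt2>1/4$, this proves \eqref{eq:pair}.

By Markov's inequality, the probability in \eqref{eq:triple} is at most
\begin{equation}
\begin{aligned}
\E[R_{(1\,2)}R_{(1\,3)}]&=\int\sqrt{f_{(1\,2)}f_{(1\,3)}}\\
&=\int\sqrt{f_{\id}f_\sigma}=\E[R_\sigma],
\end{aligned}
\end{equation}
where $\sigma=(1\,2)\circ(1\,3)$ and the second equality exchanges the integration variables $y_1$ and $y_2$. The permutation $\sigma$ moves three nodes, so $\E[R_\sigma]\le e^{-3\gamma}$ by Lemma \ref{lem:feature}.
\end{IEEEproof}

\end{document}
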